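\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\dproof}{\noindent {Proof.} \quad}
\newcommand{\fproof}{\hfill $\square$ \bigskip}
\numberwithin{equation}{section}
\def\EE{\mathbb{E}}
\def\KK{\mathcal{K}}
\def\II{\mathcal{I}}
\def\Ex{\mathcal{E}}
\def\lo{\underline{\xi}}
\def\hi{\overline{\xi}}

\begin{document}

\title{Sharp finite-market error bounds for a conditional McKean-Vlasov optimal selling problem with jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agram and \O ksendal found the optimal time to sell in a conditional McKean-Vlasov market. Their solution does not depend on the idiosyncratic noise or the jumps. We ask how far it remains valid for $n$ assets. We use a linear model with the same mean-field solution, in which the shocks to an asset are proportional to its own value and the jumps are negative and bounded away from total loss.\\
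We find the order of the error in the value, of the displacement of the exercise boundary, and of the loss from using the mean-field rule. The first and third bounds require the initial market average to lie in a compact set below the selling threshold. All constants are independent of $n$ and of the market shares.\\
For equal initial shares the error in the value has exact order $n^{-1}+n^{1-q}(\log n)^{-3/2}$, with an explicit $q>1$. Every $q>1$ occurs, even with jumps as the only idiosyncratic noise. Hence Lipschitz coefficients, nondegenerate common noise and smooth fit guarantee no fixed algebraic rate on an infinite horizon.
\end{abstract}

\section{Introduction}
Let $B_1$ be a Brownian motion, and let $Z_1,Z_2,\dots$ be independent copies, independent also of $B_1$, of the centred L\'evy process
\[
Z(t)=\sigma_2B_2(t)+\int_0^t\!\!\int\zeta\,\widetilde N(ds,d\zeta).
\]
Its L\'evy measure $\nu$ is carried by $[-\zeta_0,0)$ for some $\zeta_0\in(0,1)$. We consider $n$ assets with values $\mathbf X=(X_1,\dots,X_n)$ given by
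\begin{equation}\label{market}
dX_i(t)=\big[\alpha X_i(t)+\kappa(A(t)-X_i(t))\big]dt+\sigma_1X_i(t)dB_1(t)+X_i(t^-)dZ_i(t),
\end{equation}
where $A=\frac1n\sum_iX_i$ is the market average, $\mathbf X(0)=x\in(0,\infty)^n$, $\alpha>0$, $\sigma_1>0$ and $\kappa\ge0$. For $\kappa=0$ this is a one-factor exponential L\'evy market. For $\kappa>0$ it is the model of Bouchaud and M\'ezard \cite{BM}, with common noise and jumps added. Fix a discount rate $\rho>\alpha$ and a transaction cost $a>0$.

\begin{problem}\label{prob}
Describe the value function and the optimal stopping time of
\[
\Phi_n(x)=\sup_\tau J^\tau(x),\qquad J^\tau(x)=\EE^x\big[e^{-\rho\tau}(A(\tau)-a)\big],
\]
where $\tau$ runs over all stopping times of the filtration of $(B_1,Z_1,\dots,Z_n)$.
\end{problem}
Discounted quantities are always taken to be $0$ on $\{\tau=\infty\}$.

The mean-field version of \eqref{market} is the conditional McKean-Vlasov jump diffusion
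\begin{equation}\label{MV}
dX(t)=\big[\alpha X(t)+\kappa(m(t)-X(t))\big]dt+\sigma_1X(t)dB_1(t)+X(t^-)dZ(t),
\end{equation}
where $m(t)=\EE[X(t)|\mathcal F^{(1)}_t]$ and $\mathcal F_t^{(1)}$ is the filtration of $B_1$. The reward becomes $e^{-\rho\tau}(m(\tau)-a)$. Agram and \O ksendal \cite[Section 4.1]{AO} solved this selling problem for a state equation whose coefficients are proportional to $m(t)$. The conditional mean is the same process in both models, so their solution applies to \eqref{MV}: sell when $m(t)$ reaches an explicit level $\xi^*$. Neither $\xi^*$ nor the value function $\varphi$ depends on $\sigma_2$, $\nu$ or $\kappa$.

A natural improvement of that result would be an error estimate for finite markets. Let $w_i=x_i/\sum_jx_j$ be the market shares. The instantaneous variance of the return on $A$ exceeds $\sigma_1^2$ by a multiple of the Herfindahl index $R=\sum_iw_i^2$. This suggests an error of order $R$ in the value, and a loss of order $R^2$ from selling at $\xi^*$. We show that both guesses miss the term
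\[
H=\sum_{i=1}^n\frac{w_i^{\,q}}{(\log(e/w_i))^{3/2}},
\]
where $q>1$ is the positive root of
\begin{equation}\label{root}
\tfrac12\sigma_2^2q(q-1)+\int\big\{(1+\zeta)^q-1-q\zeta\big\}\nu(d\zeta)-\kappa q
=\rho+\frac{(\alpha-\frac12\sigma_1^2)^2}{2\sigma_1^2}.
\end{equation}
We assume that this root exists, as it does whenever $\sigma_2>0$. By Theorem \ref{main}, up to constants that do not depend on $n$ or $w$:
\begin{itemize}
\item the exercise boundary lies above $\xi^*$ by $R+H$;
\item for $A(0)$ in a compact subset of $(0,\xi^*)$, the error $\Phi_n-\varphi$ is $R+H$, and the loss from selling at $\xi^*$ is $R^2+H$.
\end{itemize}
When $R+H$ is small, every other constant threshold also loses at least a multiple of $H$.

The term $H$ comes from the event that one asset grows to a fixed fraction of the market before the sale. From a share $s$, this has discounted probability of order $s^q$ and takes a time $t$ of order $\log(1/s)$. Meanwhile the common factor must stay below the threshold. That requirement raises the effective discount rate to the right side of \eqref{root} and contributes a factor $t^{-3/2}$.

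Convergence of finite populations in mean-field stopping has been studied by Talbi, Touzi and Zhang \cite{TTZ}, He \cite{He}, and Cardaliaguet, Jackson and Souganidis \cite{CJS}. There the horizon is finite and the particles are stopped individually. Belomestny and Schoenmakers \cite{BS} bound the error of a particle method with finitely many exercise dates, starting from the $n^{-1/2}$ propagation of chaos estimate. The closest infinite-horizon result we know is by Motte and Pham \cite{MP}. For discrete-time control with common noise on a compact state space, they prove an upper bound whose exponent depends on the discount factor and a Lipschitz constant. Compared with these works, and for the particular market \eqref{market}:\\
(i) our upper bounds come with matching lower bounds, including the logarithm;\\
(ii) we treat the free boundary and the loss of the mean-field rule as well as the value;\\
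(iii) the bounds are sharp for every vector of market shares.

For $\kappa=0$, Problem \ref{prob} is a perpetual American basket call. Inner and outer bounds for stopping regions in such linear problems are due to Olsen and Stensland \cite{OlS}, Hu and \O ksendal \cite{HO}, and Nishide and Rogers \cite{NR}. Rozkosz \cite{Ro} gives an early exercise premium formula. Bayer, H\"app\"ol\"a and Tempone \cite{BHT} study, numerically, exercise rules based on a low-dimensional projection. We know of no earlier result that gives the order of the boundary displacement uniformly in the dimension.

The domination of sums of exponentials by their largest terms is well known; see Derrida \cite{D}, Ben Arous, Bogachev and Molchanov \cite{BBM}, and \cite{BM}. Medo \cite{Me} observed that the mean-field approximation of the model in \cite{BM} fails at large times. What we add is the exact effect of this phenomenon on the stopping problem. Among our tools, the power martingale argument is that of Beibel and Lerche \cite{BL}, and the change of measure is Cram\'er's. The second barrier in Lemma \ref{barrier} adapts the nondegeneracy argument for the obstacle problem \cite{C}.

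Section 2 collects basic facts about the two markets. Section 3 states and proves the bounds. Section 4 applies them to identical assets and compares the outcome with the market of \cite{AO}. An estimate for killed Brownian motion is placed in the Appendix.

\section{The finite market and its conditional McKean-Vlasov limit}
Write $\Psi(p)$ for the left side of \eqref{root} with $q$ replaced by $p\ge0$, and $r$ for the right side. Put $v=\sigma_2^2+\int\zeta^2\nu(d\zeta)$. Our standing assumption is:
\begin{description}
\item[(H)] $0<\alpha<\rho$, $a>0$, $\sigma_1>0$, $\sigma_2\ge0$, $\kappa\ge0$; the L\'evy measure $\nu$ is carried by $[-\zeta_0,0)$ with $0<\zeta_0<1$; and $\Psi(p)>0$ for some $p>0$.
\end{description}
Then $0<v<\infty$, and $\Psi$ is smooth and strictly convex with $\Psi(0)=0$ and $\Psi(1)=-\kappa$. So $\Psi(q)=r$ has exactly one positive root. It satisfies $q>1$ and $\Psi'(q)>0$, and $\Psi<r$ on $[0,q)$.

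\begin{definition}
Let $h(s)=s^q(\log(e/s))^{-3/2}$ for $0<s\le1$. For $x\in(0,\infty)^n$ put
\[
A=\frac1n\sum_ix_i,\quad w_i=\frac{x_i}{nA},\quad R=\sum_iw_i^2,\quad H=\sum_ih(w_i),\quad\Delta=R+H.
\]
We write $A(t),R(t),\dots$ for these functions at $\mathbf X(t)$, and $\tau_\xi=\inf\{t\ge0;A(t)\ge\xi\}$.
\end{definition}
Note that $1/n\le R\le1$ and $H\le1$. The positive constants $c,C$ may depend on the parameters in (H) and on fixed compact ranges of $A$, but \emph{never on $n$ or $w$}. We write $F\asymp G$ for $cG\le F\le CG$.

The common noise factors out. Let $S(t)=\exp((\alpha-\frac12\sigma_1^2)t+\sigma_1B_1(t))$, $U_i(t)=X_i(t)/(nA(0)S(t))$ and $W=\sum_iU_i$. Then
\begin{equation}\label{U}
dU_i=\kappa\Big(\frac Wn-U_i\Big)dt+U_i(t^-)dZ_i,\quad U_i(0)=w_i,\qquad dW=\sum_iU_i(t^-)dZ_i .
\end{equation}
Thus $U$ is independent of $S$, the process $W$ is a martingale with mean $1$, and
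\[
A(t)=A(0)S(t)W(t),\qquad w_i(t)=U_i(t)/W(t).
\]
Let $\Ex_i(t)$ be $e^{-\kappa t}$ times the stochastic exponential of $Z_i$, so that $\EE[\Ex_i(t)^p]=e^{t\Psi(p)}$. The ratios $U_i/\Ex_i$ solve a linear system of ordinary differential equations with nonnegative coefficients. Hence
\begin{equation}\label{dom}
U_i(t)\ge w_i\Ex_i(t)>0.
\end{equation}
A jump multiplies each of $U_i$, $W$ and $A$ by a factor in $[1-\zeta_0,1]$.

We next recall the solution in \cite{AO}. Let $\chi(p)=\alpha p+\frac12\sigma_1^2p(p-1)$, and let $\lambda>1$ solve $\chi(\lambda)=\rho$. The function $g(\xi)=(\xi-a)\xi^{-\lambda}$ has its unique maximum at $\xi^*=\lambda a/(\lambda-1)$. Put
\[
\varphi(y)=g(\xi^*)y^\lambda\ \text{ for }y\le\xi^*,\qquad\varphi(y)=y-a\ \text{ for }y\ge\xi^*.
\]
With $L_0=\alpha y\partial_y+\frac12\sigma_1^2y^2\partial_y^2$ and $\ell(y)=(L_0-\rho)(y-a)=\rho a-(\rho-\alpha)y$, smooth fit gives
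\begin{equation}\label{c0}
\ell(\xi^*)=-\tfrac12\sigma_1^2(\xi^*)^2\varphi''(\xi^*-)=:-c_0<0.
\end{equation}
So $(L_0-\rho)\varphi\le0$, with equality below $\xi^*$. Factoring \eqref{MV} as above gives $m(t)=m(0)S(t)$. Therefore $\varphi(m(0))$ is the mean-field value, and it is attained by selling as soon as $m\ge\xi^*$.

Let $\delta_{i,\zeta}F$ be the increment of $F(x)$ when $x_i$ is multiplied by $1+\zeta$. The generator of $\mathbf X$ is
\begin{align*}
LF={}&\sum_i[\alpha x_i+\kappa(A-x_i)]\partial_iF+\tfrac12\sigma_1^2\sum_{i,j}x_ix_j\partial_{ij}F\\
&+\sum_i\Big[\tfrac12\sigma_2^2x_i^2\partial_{ii}F+\int\{\delta_{i,\zeta}F-\zeta x_i\partial_iF\}\nu(d\zeta)\Big].
\end{align*}
The bilinear form $\Gamma(F,G)=L(FG)-FLG-GLF$ satisfies the Cauchy-Schwarz inequality, since
\[
\Gamma(F):=\Gamma(F,F)=\sigma_1^2(x\cdot\nabla F)^2+\sum_i\Big[\sigma_2^2(x_i\partial_iF)^2+\int(\delta_{i,\zeta}F)^2\nu(d\zeta)\Big]\ge0.
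\]
For a smooth function $f$ of $A$ alone, Taylor's formula gives
\begin{equation}\label{LA}
Lf=L_0f+\II f,\qquad\II f=\tfrac12vRA^2\,\overline{f''},\qquad\Gamma(f)\le CA^2\sup_{[(1-\zeta_0)A,A]}|f'|^2,
\end{equation}
where $\overline{f''}$ is a weighted average of $f''$ over $[(1-\zeta_0)A,A]$. In particular,
\begin{equation}\label{power}
(L-\rho)A^\lambda\asymp RA^\lambda .
\end{equation}

\begin{lemma}\label{gen}
Let $\Theta=\theta(w_j)$, where $\theta(s)=s^2$ or $\theta=h$.
\begin{itemize}
\item[(a)] We have $L\Theta\ge-C\Theta$ and $\Gamma(\Theta)\le C\Theta^2$. Moreover $|L\Delta|\le C\Delta$, $\Gamma(\Delta)\le C\Delta^2$, $|L\Delta^2|\le C\Delta^2$ and $\Gamma(\Delta^2)\le C\Delta^4$.
\item[(b)] Let $y_1<y_2$ lie in a fixed compact subset of $(0,\infty)$, and let $T'$ be the exit time of $A(t)$ from $(y_1,y_2)$. For $y_1\le A\le y_2$,
\begin{align*}
\EE^x[e^{-\rho T'}\Theta(T');A(T')\le y_1]&\ge c(y_2-A)\Theta,\\
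\EE^x[e^{-\rho T'}\Theta(T');A(T')=y_2]&\ge c(A-y_1)\Theta.
\end{align*}
\end{itemize}
\end{lemma}
\dproof
(a) In both cases $\theta(s)/s$ is increasing and $s\theta'+s^2|\theta''|\le C\theta$. So $\theta$ takes comparable values at comparable arguments. Multiplying $x_i$ by $1+\zeta$ turns $w_j$ into
\[
w_j\,\frac{1+\zeta1_{i=j}}{1+\zeta w_i}.
\]
Put $e_i=w_i+1_{i=j}$, so that $\sum_ie_i^2\le4$. For $\zeta\in[-\zeta_0,0]$, the first two $\zeta$-derivatives of the resulting value of $\Theta$ are bounded by $Ce_i\Theta$ and $Ce_i^2\Theta$. The terms of $L$ and $\Gamma$ containing $\alpha$ or $\sigma_1$ vanish, because $\Theta$ is homogeneous of degree $0$. The term containing $\kappa$ equals $\kappa(\frac1n-w_j)\theta'(w_j)$. Hence
\[
\Big|L\Theta-\frac\kappa n\theta'(w_j)\Big|\le C\Theta,\qquad\Gamma(\Theta)\le C\Theta^2,\qquad|\delta_{i,\zeta}\Theta|\le C\Theta.
\]
Chebyshev's sum inequality gives
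\[
0\le\frac1n\sum_j\theta'(w_j)\le\frac Cn\sum_j\frac{\theta(w_j)}{w_j}\le C\sum_j\theta(w_j).
\]
Summing over $j$ and using the subadditivity of $\sqrt\Gamma$, we obtain the bounds for $\Delta$. Those for $\Delta^2$ follow from $L\Delta^2=2\Delta L\Delta+\Gamma(\Delta)$ and $|\delta_{i,\zeta}\Delta|\le C\Delta$.

(b) Let $f$ be a convex function of $A$, and write $\delta_{i,\zeta}f=\zeta w_iAf'+e_{i,\zeta}$ with $e_{i,\zeta}\ge0$. In $\Theta\II f+\Gamma(\Theta,f)$, the remainders $e_{i,\zeta}$ have coefficient $\Theta+\delta_{i,\zeta}\Theta>0$, and the term with $f''$ is nonnegative. What is left is $f'\Gamma(\Theta,A)$. So wherever $f\ge0$,
\[
(L-\rho)(\Theta f)\ge\Theta\big[\tfrac12\sigma_1^2A^2f''-CA|f'|-Cf\big],
\]
with $C$ independent of $f$. Take $f=e^{\Lambda(y_2-A)}-1$ or $f=e^{\Lambda(A-y_1)}-1$. For a large constant $\Lambda$, the right side is nonnegative on $(y_1,y_2)$. Then $e^{-\rho t}\Theta f$, stopped at $T'$, is a bounded submartingale. At time $T'$, the function $f$ is bounded on the required side of the interval and nonpositive on the other side. This gives both claims.
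\fproof

Let $u(x)=\Phi_n(x)-(A-a)\ge0$ be the value of waiting. We also write it as $u(A,w)$.

\begin{lemma}\label{basic}
We have $\Phi_n(x)\ge\varphi(A)$, and $u$ is continuous and nonincreasing in $A$. There is a constant $\hi\ge2\xi^*$ such that
\[
\{u=0\}=\{A\ge b_n(w)\}\quad\text{with}\quad\xi^*\le b_n(w)\le\hi.
\]
The time $\widehat\tau=\inf\{t\ge0;u(\mathbf X(t))=0\}$ is optimal, and $e^{-\rho t}\Phi_n(\mathbf X(t))$ is a supermartingale. For every stopping time $\tau$,
\begin{equation}\label{loss}
\Phi_n(x)-J^\tau(x)=u(x)-\EE^x\int_0^\tau e^{-\rho t}\ell(A(t))dt\ \ge\ \EE^x[e^{-\rho\tau}u(\mathbf X(\tau))],
\end{equation}
with equality if $\tau\le\widehat\tau$.
\end{lemma}
\dproof
By \eqref{LA} and $\chi(1)<\rho$, we can fix $p>1$, independent of $n$, such that $(L-\rho)A^p\le0$ and $\hi:=pa/(p-1)\ge2\xi^*$. Then $e^{-\rho t}A(t)^p$ is a nonnegative supermartingale. It follows that $e^{-\rho t}A(t)$ tends to $0$ and has an integrable supremum.

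Dynkin's formula now gives $J^\tau=A-a+\EE^x\int_0^\tau e^{-\rho t}\ell(A(t))dt$. Since $\ell$ decreases and $A(t)=A(0)S(t)W(t)$, the function $u$ is nonincreasing in $A$. Each $J^\tau$ is affine in $x$, so the finite function $\Phi_n$ is convex and hence continuous.

We use the following standard result (\cite[Chapter 3]{S}, \cite[Section 2]{PS}). For a quasi-left-continuous strong Markov process, suppose that the reward and the value are continuous, and that the discounted reward has an integrable supremum and tends to $0$. Then the discounted value is a supermartingale, it is a uniformly integrable martingale up to $\widehat\tau$, and $\widehat\tau$ is optimal. This yields \eqref{loss}.

Stopping when $A(0)S(t)\ge\xi^*$ earns $\varphi(A)$, because $W$ is independent of $S$ and has mean $1$. So $\Phi_n\ge\varphi$, and $u>0$ for $A<\xi^*$. Finally, $y-a\le(\hi-a)(y/\hi)^p$ for all $y>0$. Hence $\Phi_n\le(\hi-a)(A/\hi)^p$, and $u(\hi,w)=0$.
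\fproof

\section{Matching upper and lower bounds for the finite market}

\begin{theorem}\textbf{(Exact order of the mean-field error)}\label{main}
Assume (H), and let $\KK\subset(0,\xi^*)$ be compact. The following bounds hold for all $n\ge1$ and $x\in(0,\infty)^n$, with constants depending only on $\KK$ and the parameters in (H).
\begin{itemize}
\item[(A)] If $A\in\KK$, then $\Phi_n(x)-\varphi(A)\asymp R+H$.
\item[(B)] The exercise boundary satisfies $b_n(w)-\xi^*\asymp R+H$.
\item[(C)] If $A\in\KK$, then $\Phi_n(x)-J^{\tau_{\xi^*}}(x)\asymp R^2+H$.
\item[(D)] There is a constant $\delta_0>0$ such that, if $A\in\KK$ and $R+H\le\delta_0$, then
\[
\Phi_n(x)-\sup_{\xi>0}J^{\tau_\xi}(x)\ge cH.
\]
\end{itemize}
\end{theorem}

The proof rests on four lemmas. Put
\[
k(t)=e^{-rt}(1+t)^{-3/2},\qquad d=\Psi(q+1)-\Psi(q)>0,\qquad M=4(2+\kappa/d),
\]
with $k(\infty)=0$. Fix a level $\lo>0$ smaller than $\min\KK$, $(1-\zeta_0)\xi^*/2$ and $\xi^*/(8M)$.

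\begin{lemma}\textbf{(Upper estimates)}\label{upper}
Let $\lo\le A\le\hi$. For every stopping time $\tau\le\tau_{\hi}$,
\begin{align}
\EE^x[e^{-\rho\tau}A(\tau)^\lambda]&\le A^\lambda+C\Delta,\label{up1}\\
\EE^x[e^{-\rho\tau}A(\tau)\Delta(\tau)^2]&\le C(R^2+H).\label{up2}
\end{align}
\end{lemma}
\dproof
Let $T=\inf\{t;W(t)\notin(\frac12,2)\}$. Then $U_i\le W\le2$ on $[0,T]$.

\emph{Step 1: one asset.} Put $s_i=\max(w_i,1/n)$. We claim that for fixed $p\ge1$,
\begin{equation}\label{one}
\EE\int_0^Tk(t)U_i(t)^pdt\le
\begin{cases}Cs_i^p&\text{if }p\le q,\\ Ch(s_i)&\text{if }p>q.\end{cases}
\end{equation}
For $\epsilon\ge0$ let $G_p(\epsilon)=\EE\int_0^Te^{-(r+\epsilon)t}U_i^pdt$. For $p\ge1$, It\^o's formula and \eqref{U} give
\begin{equation}\label{res}
\EE[e^{-(r+\epsilon)T}U_i(T)^p]+(r+\epsilon-\Psi(p))G_p(\epsilon)
=w_i^p+\frac{\kappa p}n\EE\int_0^Te^{-(r+\epsilon)t}WU_i^{p-1}dt.
\end{equation}
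The right side lies between $0$ and $s_i^p+2\kappa ps_iG_{p-1}(0)$.

Since $G_0(0)\le1/r$, we get $G_1(0)\le Cs_i$. H\"older's inequality then gives $G_p(0)\le Cs_i^p$ for $0\le p\le1$. Induction from $p-1$ to $p$ extends this to $0\le p<q$, with constants locally bounded in $p$. So the right side of \eqref{res} is at most $Cs_i^p$, uniformly for $1\le p\le q+\frac12$ and $\epsilon\ge0$.

If $p\le q$, it follows that $G_p(\epsilon)\le Cs_i^p/\epsilon$. In this case put $\epsilon_0=1$.

If $p>q$, let $q_\epsilon\ge q$ solve $\Psi(q_\epsilon)=r+\epsilon$. Choose $\epsilon_0>0$ with $q_{\epsilon_0}\le\min(q+\frac12,\frac{p+q}2)$. For $\epsilon\le\epsilon_0$ we have $q_\epsilon\ge q+c\epsilon$ and $\Psi(p)-r-\epsilon\ge c$. Using \eqref{res} first with exponent $p$ and then with exponent $q_\epsilon$, we obtain
\[
cG_p(\epsilon)\le\EE[e^{-(r+\epsilon)T}U_i(T)^p]\le C\,\EE[e^{-(r+\epsilon)T}U_i(T)^{q_\epsilon}]\le Cs_i^{q+c\epsilon}.
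\]

Now $\int_0^{\epsilon_0}\sqrt\epsilon\,e^{-\epsilon t}d\epsilon\asymp(1+t)^{-3/2}$ for $t\ge0$. So the left side of \eqref{one} is at most $C\int_0^{\epsilon_0}\sqrt\epsilon\,G_p(\epsilon)d\epsilon$. Inserting the two bounds for $G_p(\epsilon)$ proves \eqref{one}.

\emph{Step 2: summation.} We have $\sum_is_i^2\le R+1/n\le2R$. The shares with $w_i\ge1/(2n)$ add up to at least $\frac12$, and $h(s)/s$ increases. Hence $H\ge nh(1/(2n))\ge cnh(1/n)$, and $\sum_ih(s_i)\le CH$. With $P=\sum_iU_i^2$, \eqref{one} therefore gives
\begin{equation}\label{sums}
\begin{gathered}
\EE\int_0^TkP\,dt\le C\Delta,\qquad\EE\int_0^Tk\sum_iU_i^4dt\le C(R^2+H),\\
\EE\int_0^Tk\sum_iU_i^pdt\le CH\quad\text{for fixed }p>q.
\end{gathered}
\end{equation}
We claim next that
\begin{equation}\label{second}
\EE\int_0^TkP^2dt+\EE\int_0^Tk\Delta(t)^2dt+\EE[k(T)]\le C(R^2+H).
\end{equation}

Consider the first term. If $q<3$, use $P^2\le W\sum_iU_i^3$ and \eqref{sums}. If $q\ge3$, strict convexity gives $2\Psi(2)<\Psi(1)+\Psi(3)\le r$. The drift of $P$ is $\Psi(2)P+2\kappa W^2/n$. So before $T$ the drift of $P^2$ is at most $2\Psi(2)P^2+CP/n+C\sum_iU_i^4$. Since $k'\le-rk$, It\^o's formula for $kP^2$ yields
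\[
(r-2\Psi(2))\,\EE\int_0^TkP^2dt\le R^2+C\,\EE\int_0^Tk\Big(\frac Pn+\sum_iU_i^4\Big)dt\le C(R^2+H).
\]
The last step uses $1/n\le R$.

For the second term, Jensen's inequality gives $H^2\le(\sum_iw_iw_i^{q-1})^2\le\sum_iw_i^{2q-1}$. So $\Delta(t)^2\le CP^2+C\sum_iU_i^{2q-1}$ for $t<T$. As $2q-1>q$, \eqref{sums} applies.

For the third term, the drift of $(W-1)^4$ is at most $C(W-1)^2P+C\sum_iU_i^4$, which is at most $r(W-1)^4+CP^2$. Hence
\[
\EE[k(T)(W(T)-1)^4;T<\infty]\le C\,\EE\int_0^TkP^2dt.
\]
Since $|W(T)-1|\ge\frac12$ on $\{T<\infty\}$, \eqref{second} follows.

\emph{Step 3: the common noise.} Let $(F,Y)=(A^\lambda,R)$ or $(A\Delta^2,\Delta^2)$. By \eqref{power} and Lemma \ref{gen}(a), on $\{A\le\hi\}$ we have $0\le F\le CA$ and $(L-\rho)F\le CAY$. Apply Dynkin's formula up to $\tau\wedge T$, and after $T$ use that $e^{-\rho t}A(t)$ is a supermartingale:
\[
\EE^x[e^{-\rho\tau}F(\mathbf X(\tau))]\le F(x)+C\,\EE\int_0^{\tau\wedge T}e^{-\rho t}A(t)Y(t)dt+C\,\EE[e^{-\rho T}A(T);T<\tau].
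\]
For $t\le\tau\wedge T$ we have $A(t)\le2\hi S(t)$ and $\max_{[0,t]}S\le2\hi/\lo$. The pair $(Y,T)$ is independent of $S$. By \eqref{K1} in the Appendix, the last two terms are therefore at most
\[
C\,\EE\int_0^TkY\,dt+C\,\EE[k(T)].
\]
Now use \eqref{sums} and \eqref{second}, together with $R(t)\le4P(t)$ for $t<T$ and $\Delta^2\le2(R^2+H)$.
\fproof

\begin{lemma}\textbf{(One asset becomes large)}\label{large}
Let $T_j=\inf\{t\ge0;U_j(t)\ge1\}$. Then
\[
\EE^x\Big[e^{-\rho T_j};\ \sup_{t\le T_j}A(t)\le2MA,\ A(T_j)\ge A/2,\ w_j(T_j)\ge1/M\Big]\ge ch(w_j).
\]
\end{lemma}
\dproof
Let $t_0=C_*\log(e/w_j)$, with $C_*$ chosen below. Define a probability $Q$ by the density $e^{-rt_0}\Ex_j(t_0)^q$. Under $Q$, on $[0,t_0]$, the $Z_i$ are independent square integrable L\'evy processes. Those with $i\ne j$ keep their law, while $Z_j$ has mean rate
\[
q\sigma_2^2+\int\zeta\{(1+\zeta)^q-1\}\nu(d\zeta)=d+\kappa.
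\]
So $U_j$ has drift at least $d\cdot U_j$, and $W$ has drift $(d+\kappa)U_j$. Since $U_j\le1$ up to $T_j$,
\[
\EE_Q\int_0^{T_j\wedge t_0}U_j(t)dt\le\frac1d,\qquad\EE_Q[W(T_j\wedge t_0)]\le1+\frac{d+\kappa}d=\frac M4.
\]
Doob's inequality gives $Q(\sup_{t\le T_j\wedge t_0}W>M)\le\frac14$.

Under $Q$, the variable $\log\Ex_j(t_0)$ has mean $\Psi'(q)t_0$ and variance $\Psi''(q)t_0$. For a large constant $C_*$, Chebyshev's inequality gives $Q(w_j\Ex_j(t_0)<1)\le\frac14$. By \eqref{dom}, the event
\[
\Omega_j=\Big\{T_j\le t_0,\ \sup_{t\le T_j}W\le M\Big\}
\]
then has $Q(\Omega_j)\ge\frac12$, and $\Ex_j(T_j)\le1/w_j$ on it. Therefore
\[
\EE[k(T_j);\Omega_j]=\EE_Q[(1+T_j)^{-3/2}\Ex_j(T_j)^{-q};\Omega_j]\ge\tfrac12(1+t_0)^{-3/2}w_j^q\ge ch(w_j).
\]
The event in the lemma contains $\Omega_j\cap\{\max_{[0,T_j]}S\le2,\ S(T_j)\ge\frac12\}$. Since $S$ is independent of $U$, \eqref{K2} completes the proof.
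\fproof

\begin{lemma}\textbf{(Lower estimates)}\label{lower}
There is a constant $\eta\in(0,1)$ such that, for $\xi^*/2\le\xi\le\hi$, $\lo\le A\le\xi$ and all $j$,
\begin{align}
\xi^\lambda\,\EE^x[e^{-\rho\tau_\xi}]&\ge A^\lambda+c(\xi-A)\Delta,\label{lo1}\\
\EE^x[e^{-\rho\tau_\xi}R(\tau_\xi)]&\ge cR,\label{lo2}\\
D_j(x):=\EE^x[e^{-\rho\tau_\xi};w_j(\tau_\xi)\ge\eta]&\ge c(\xi-A)h(w_j).\label{lo3}
\end{align}
\end{lemma}
\dproof
Let $I=[(1-\zeta_0)\lo/2,\ \xi^*/4]$. Apply the second inequality of Lemma \ref{gen}(b) with $y_1=\frac12\min I$ and $y_2=\xi$. It gives
\[
\EE^x[e^{-\rho\tau_\xi}w_j(\tau_\xi)^2]\ge c'w_j^2\quad\text{for }\min I\le A\le\xi,
\]
with a constant $c'\in(0,1]$. Summing over $j$ proves \eqref{lo2}. The left side is at most $\eta^2+D_j$. Choosing $2\eta^2=c'/M^2$, we get $D_j\ge\eta^2$ whenever $A\in I$ and $w_j\ge1/M$.

Next put
\[
N_j(x)=\EE^x\int_0^{\tau_\xi}e^{-\rho t}A(t)^\lambda w_j(t)^2dt.
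\]
Take a smooth $f\ge0$ with compact support in $(0,\xi^*/2)$ and $f=1$ on $I$. By \eqref{LA} and Lemma \ref{gen}(a), $(L-\rho)(f(A)w_j^2)\ge-Cw_j^2$ on $\{A\le\hi\}$. The left side vanishes when $A$ is below the support of $f$, so it is also at least $-CA^\lambda w_j^2$. As $f(\xi)=0$, Dynkin's formula gives $N_j\ge cw_j^2$ for $A\in I$.

By the strong Markov property, $F=N_j$ and $F=D_j$ satisfy
\begin{equation}\label{sup}
F(x)\ge\EE^x[e^{-\rho T'}F(\mathbf X(T'));T'<\tau_\xi]
\end{equation}
for every stopping time $T'$. Suppose first that $(1-\zeta_0)\lo\le A\le\lo$. On the event of Lemma \ref{large} we have $T_j<\tau_\xi$, $A(T_j)\in I$ and $w_j(T_j)\ge1/M$. Also $A\in I$. So for such $x$,
\[
N_j(x)\ge c(w_j^2+h(w_j)),\qquad D_j(x)\ge ch(w_j).
\]
For $\lo\le A\le\xi$, use \eqref{sup} with the exit time from $(\lo,\xi)$, and then the first inequality of Lemma \ref{gen}(b). This gives \eqref{lo3} and $N_j\ge c(\xi-A)(w_j^2+h(w_j))$.

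Finally, Dynkin's formula and \eqref{power} give $\xi^\lambda\EE^x[e^{-\rho\tau_\xi}]\ge A^\lambda+c\sum_jN_j$. This proves \eqref{lo1}.
\fproof

Put $\widetilde u(y)=g(\xi^*)y^\lambda-(y-a)\ge0$. Applying \eqref{up1} to $\widehat\tau$ gives $u\le\widetilde u(A)+C\Delta$ for $\lo\le A\le\hi$. Since $u$ is nonincreasing in $A$ and $\widetilde u(\xi^*)=0$,
\begin{equation}\label{first}
u\le\widetilde u(A)1_{A\le\xi^*}+C_0\Delta\quad\text{for }A\ge\lo.
\end{equation}
At the threshold, the error $\Delta$ in this bound improves to $\Delta^2$.

\begin{lemma}\textbf{(Estimates at the free boundary)}\label{barrier}
Write $z=\xi^*-A$. Then
\begin{equation}\label{quad}
u\le C_1(z_+^2+\Delta^2)\quad\text{for }A\ge\lo,
\end{equation}
and $b_n(w)\le\xi^*+C\Delta$.
\end{lemma}
\dproof
We use the following comparison. Let $\xi'\le\hi$ and let $O\subset\{\xi^*/2<A<\xi'\}$ be open. Let $F$ be continuous, and $C^2$ near the closure of $O$. Suppose that
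\[
F\ge0\ \text{ and }\ (L-\rho)F+\ell\le0\ \text{ in }O,\qquad F\ge u\ \text{ on }\{\lo\le A\le\xi'\}\setminus O.
\]
Then $F\ge u$ in $O$. Indeed, let $\tau$ be the minimum of $\widehat\tau$ and the exit time from $O$. Then $\lo\le A(\tau)\le\xi'$ and $F\ge u$ at $\mathbf X(\tau)$. It\^o's formula, Fatou's lemma and the equality in \eqref{loss} give $F(x)\ge u(x)$.

\emph{First barrier.} Let $f(A)=\delta(1-e^{-z/\delta})$, where $0<\delta<\xi^*/2$. This function is concave. For $z\ge-\delta$ it satisfies $|f'|\le e$ and $|f|\le e|z|$. For $|z|\le\delta$ it satisfies $f''\le-1/(e\delta)$. By \eqref{LA} and Lemma \ref{gen}(a),
\[
(L-\rho)(\Delta f)\le\Delta\Big(C-\frac{\sigma_1^2A^2}{2e\delta}\Big)\quad\text{for }|z|<\delta,
\]
with $C$ independent of $\delta$. Fix $\delta$ so small that the right side is at most $-\Delta$.

On $[\lo,\hi]$ we have $2c_1z^2\le\widetilde u\le Cz^2$ for some $c_1>0$. Put $M_1=e^2/(2c_1)$ and, for constants $K$ and $\eta_1$ chosen below,
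\[
F=\widetilde u(A)+K\Delta f(A)+M_1K^2\Delta^2,\qquad O=\{|z|<\delta,\ K\Delta<\eta_1\},\qquad\xi'=\xi^*+\delta.
\]
By Young's inequality,
\begin{equation}\label{Fpos}
F\ge c_1z^2+\tfrac12M_1K^2\Delta^2\quad\text{for }\lo\le A\le\xi'.
\end{equation}
By \eqref{power}, $(L-\rho)\widetilde u+\ell\le C\Delta$ for $A\le\hi$. So in $O$,
\[
(L-\rho)F+\ell\le C\Delta-K\Delta+CM_1\eta_1K\Delta.
\]
Fix $\eta_1$ with $CM_1\eta_1\le\frac12$. The right side is then nonpositive for all large $K$.

Now take a point of $\{\lo\le A\le\xi'\}$ outside $O$. If $z\ge0$, then $f\ge0$, and $z\ge\delta$ or $K\Delta\ge\eta_1$. Hence $F-\widetilde u\ge cK\Delta$. If $z<0$, then $z=-\delta$ or $K\Delta\ge\eta_1$, and \eqref{Fpos} gives $F\ge cK\Delta$. In both cases $c$ is independent of $K$. For a large constant $K$, \eqref{first} thus gives $F\ge u$ at all these points.

By comparison, $u\le F\le C(z^2+\Delta^2)$ for $\lo\le A\le\xi^*$. Monotonicity in $A$ gives \eqref{quad}.

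\emph{Second barrier.} Choose $c_2>0$ such that $c_2L(A-y)^2\le c_0/2$ for all $A,y\in(0,\hi]$, where $y$ is treated as a constant and $c_0$ is from \eqref{c0}. Put $K'=(2C_1/c_2)^{1/2}$. Fix shares $w^0$, and let $\epsilon=\Delta(w^0)$ and $y=\xi^*+2K'\epsilon$. Define
\[
F=c_2(A-y)^2+C_1z_+^2+2C_1(\Delta-\epsilon)^2,\qquad O=\{|A-y|<K'\epsilon,\ \Delta<4\epsilon\},\qquad\xi'=\hi.
\]
Near the closure of $O$ the function $z_+^2$ vanishes. So it enters $LF$ only through the jumps, and Taylor's formula gives $Lz_+^2\le CR\le C\epsilon$ in $O$. In $O$ we also have
\[
L(\Delta-\epsilon)^2=2(\Delta-\epsilon)L\Delta+\Gamma(\Delta)\le C\epsilon^2,\qquad\ell\le-c_0.
\]
Hence there is a constant $\epsilon_1>0$ such that, for $\epsilon\le\epsilon_1$, we have $O\subset\{\xi^*<A<\hi\}$ and $(L-\rho)F+\ell\le0$ in $O$.

Outside $O$ there are two cases. If $|A-y|\ge K'\epsilon$, then $c_2(A-y)^2\ge2C_1\epsilon^2$, and $2\epsilon^2+2(\Delta-\epsilon)^2\ge\Delta^2$. If $\Delta\ge4\epsilon$, then $2(\Delta-\epsilon)^2\ge\Delta^2$. In both cases $F\ge C_1(z_+^2+\Delta^2)$, which is at least $u$ for $A\ge\lo$.

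By comparison, $u(y,w^0)\le F(y,w^0)=0$. So $b_n(w^0)\le\xi^*+2K'\epsilon$ when $\epsilon\le\epsilon_1$. For $\epsilon>\epsilon_1$ the claim follows from $b_n\le\hi$.
\fproof

\noindent Proof of Theorem \ref{main}.\quad
(A) The upper bound is \eqref{first}. For $\xi^*\le\xi\le\hi$ and $\lo\le A\le\xi$, there is no overshoot at $\tau_\xi$, so \eqref{lo1} gives
\begin{equation}\label{thr}
J^{\tau_\xi}(x)\ge g(\xi)A^\lambda+c(\xi-A)\Delta.
\end{equation}
Taking $\xi=\xi^*$ gives the lower bound.

(B) The upper bound is in Lemma \ref{barrier}. For the lower bound, use \eqref{thr} with $A=\xi^*+\epsilon$ and $\xi=\xi^*+2\epsilon$, where $0<\epsilon\le\xi^*/2$. Since $g$ is maximal at $\xi^*$, we have $g(\xi)\ge g(\xi^*)-C\epsilon^2\ge g(A)-C\epsilon^2$. As $g(A)A^\lambda=A-a$, this gives $u\ge c\epsilon\Delta-C\epsilon^2$. Take $\epsilon=c_3\Delta$ with a small constant $c_3\le\xi^*/4$. By monotonicity,
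\begin{equation}\label{nondeg}
u(A,w)\ge c\Delta^2\quad\text{for all }A\le\xi^*+c_3\Delta.
\end{equation}
In particular $b_n(w)\ge\xi^*+c_3\Delta$.

(C) Let $\tau=\tau_{\xi^*}$, so that $\tau\le\widehat\tau$. By \eqref{loss}, \eqref{quad} and \eqref{nondeg},
\[
\Phi_n(x)-J^\tau(x)=\EE^x[e^{-\rho\tau}u(\xi^*,w(\tau))]\asymp\EE^x[e^{-\rho\tau}\Delta(\tau)^2].
\]
By \eqref{up2} this is at most $C(R^2+H)$. By \eqref{lo2} and the Cauchy-Schwarz inequality it is at least $cR^2$. It is also at least $cH$, by \eqref{lo3} and the inequality
\begin{equation}\label{count}
\Delta^2\ge\sum_jw_j^4\ge\eta^4\sum_j1_{w_j\ge\eta}.
\end{equation}

(D) Fix $\xi_1\in(\xi^*/2,\xi^*)$ with $\xi_1>\max\KK$, and put $\xi_2=\xi^*+c_3\eta^2$. We distinguish three ranges of $\xi$.

If $\xi_1\le\xi\le\xi_2$, then \eqref{nondeg} applies at $A=\xi$ as soon as some $w_j\ge\eta$. With \eqref{count}, this gives $u(\xi,w)\ge c\sum_j1_{w_j\ge\eta}$ for all $w$. By \eqref{loss} and \eqref{lo3}, the loss is at least $cH$.

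If $\xi<\xi_1$, then $u(\mathbf X(\tau_\xi))\ge\widetilde u(\xi_1)>0$ and $\tau_\xi\le\tau_{\xi_1}$. By \eqref{loss} and \eqref{lo1}, the loss is at least $\widetilde u(\xi_1)(A/\xi_1)^\lambda\ge c\ge cH$.

If $\xi>\xi_2$, the supermartingale property, \eqref{quad} and Lemma \ref{upper} give
\[
J^{\tau_\xi}(x)\le\EE^x[e^{-\rho\tau_{\xi_2}}\Phi_n(\mathbf X(\tau_{\xi_2}))]\le g(\xi_2)A^\lambda+C\Delta.
\]
On the other hand $\Phi_n(x)\ge g(\xi^*)A^\lambda$, and $g(\xi^*)>g(\xi_2)$. For small $\delta_0$ the loss is again at least $c\ge cH$.
\fproof

\section{Applications}
\subsection{A market of identical assets}
Suppose that all assets start from the same value $y\in(0,\xi^*)$. Then $R=1/n$ and $H=n^{1-q}(\log(en))^{-3/2}$. As $n\to\infty$, the term $H$ dominates $R$ exactly when $q<2$, and it dominates $R^2$ exactly when $q<3$.

Fix $\alpha,\rho,\sigma_1,a$ and $\kappa$. This fixes the mean-field value and the mean-field rule. Any prescribed $q>1$ solves \eqref{root} for each of the choices
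\[
\nu=0,\quad\sigma_2^2=\frac{2(r+\kappa q)}{q(q-1)}\qquad\text{and}\qquad
\sigma_2=0,\quad\nu=\frac{r+\kappa q}{2^{-q}-1+q/2}\,\delta_{-1/2},
\]
where $\delta_{-1/2}$ is the unit mass at $-\frac12$. Both choices satisfy (H). Theorem \ref{main} therefore gives the following.

\begin{theorem}
Assume (H), and let $x=(y,\dots,y)$ with $0<y<\xi^*$ fixed. As $n\to\infty$,
\begin{align*}
\Phi_n(x)-\varphi(y)\ \asymp\ b_n(\tfrac1n,\dots,\tfrac1n)-\xi^*&\asymp
\begin{cases}n^{1-q}(\log n)^{-3/2}&\text{if }q<2,\\ n^{-1}&\text{if }q\ge2,\end{cases}\\
\Phi_n(x)-J^{\tau_{\xi^*}}(x)&\asymp
\begin{cases}n^{1-q}(\log n)^{-3/2}&\text{if }q<3,\\ n^{-2}&\text{if }q\ge3.\end{cases}
\end{align*}
If $q<3$, the best constant threshold, chosen separately for each $n$, has a loss of the same order as $\xi^*$. Every $q>1$ is obtained from a suitable Brownian, or a suitable pure jump, idiosyncratic noise, without changing $\varphi$ or $\xi^*$.
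\end{theorem}

In particular, there is no $\gamma>0$ such that the mean-field value, or the mean-field rule, is accurate to $O(n^{-\gamma})$ in all these markets. Yet their coefficients are linear, the common noise is nondegenerate, and $\varphi$ is $C^1$ and piecewise smooth.

\begin{example}
In the Black-Scholes case $\kappa=0$, $\nu=0$, we have $q=\frac12+\sqrt{\frac14+2r/\sigma_2^2}$. For $\rho=0.04$, $\alpha=0.02$, $\sigma_1=0.2$ and $\sigma_2=0.4$, this gives $q-1=(\sqrt3-1)/2\approx0.37$. All three errors then decay more slowly than $n^{-1/2}$.
\end{example}

\subsection{Other dynamics and other rewards}
The particle system for the state equation of \cite[Section 4.1]{AO} is
\begin{equation}\label{AOm}
dX_i(t)=A(t^-)\big(\alpha\,dt+\sigma_1dB_1(t)+dZ_i(t)\big).
\end{equation}
Here $A$ is an exponential L\'evy process without positive jumps. We have $\EE[A(t)^p]=A(0)^pe^{t(\chi(p)+\psi_n(p))}$, where
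\[
\psi_n(p)=\frac{\sigma_2^2p(p-1)}{2n}+n\int\Big\{\Big(1+\frac\zeta n\Big)^p-1-\frac{p\zeta}n\Big\}\nu(d\zeta)\asymp\frac{p-1}n\quad\text{for }1\le p\le\lambda.
\]
The root $\lambda_n\in(1,\lambda)$ of $\chi+\psi_n=\rho$ therefore stays away from $1$ and satisfies $\lambda-\lambda_n\asymp1/n$.

The martingale $e^{-\rho t}A(t)^{\lambda_n}$ shows that, for $A(0)=y<\xi^*$, the optimal threshold is $pa/(p-1)$ and the value is $\max_\xi(\xi-a)(y/\xi)^p$, both at $p=\lambda_n$. Both expressions have strictly negative derivatives in $p\in(1,\lambda]$. So both errors have order $1/n$.

Finally, return to \eqref{market} and replace the reward $A-a$ by $A^p-a$, where $1<p<\lambda$. The mean-field value is finite, because $y^p-a\le Cy^\lambda$ and $e^{-\rho t}m(t)^\lambda$ is a martingale. In the finite market, \eqref{dom} gives
\[
\EE[e^{-\rho t}A(t)^p]\ge(x_1/n)^pe^{(\chi(p)+\Psi(p)-\rho)t}.
\]
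We summarise these two computations.

\begin{theorem}
Assume (H).
\begin{itemize}
\item[(i)] For the market \eqref{AOm} with fixed $A(0)\in(0,\xi^*)$, the errors in the value and in the threshold have exact order $1/n$. So the rate is not determined by the conditional mean process, the mean-field value and the mean-field rule, which are the same as for \eqref{market}.
\item[(ii)] For the market \eqref{market} with reward $A^p-a$ and $1<p<\lambda$, the mean-field value is finite. If $\chi(p)+\Psi(p)>\rho$, which holds for large $\sigma_2$, then the value is infinite for every $n$.
\end{itemize}
\end{theorem}

\section{Appendix: Geometric Brownian motion below a barrier}
The following estimates are classical.
\begin{lemma}
Let $K>1$. For all $t\ge0$,
\begin{align}
e^{-\rho t}\,\EE\big[S(t);\ \max\nolimits_{[0,t]}S\le K\big]&\le C_K\,k(t),\label{K1}\\
e^{-\rho t}\,\mathbb P\big(\max\nolimits_{[0,t]}S\le2,\ S(t)\ge\tfrac12\big)&\ge c\,k(t).\label{K2}
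\end{align}
\end{lemma}
\dproof
For $t\le1$, the first bound follows from $S(t)\le K$. The second holds because $S$ stays in $(\frac12,2)$ on $[0,1]$ with positive probability.

Let $t\ge1$, and put $\beta=(\alpha-\frac12\sigma_1^2)/\sigma_1$, so that $r=\rho+\beta^2/2$. The process $\sigma_1^{-1}\log(K/S)$ is a Brownian motion with drift $-\beta$, started at $y_0=\sigma_1^{-1}\log K$. Kill it at $0$. By the reflection principle and Girsanov's theorem, its density at time $t$ is
\[
\frac1{\sqrt{2\pi t}}\,e^{-\beta(y-y_0)-\beta^2t/2}\,e^{-(y-y_0)^2/(2t)}\big(1-e^{-2yy_0/t}\big),\qquad y>0.
\]
This is at most $C_Kt^{-3/2}e^{-\beta^2t/2}ye^{-\beta y}$. Multiply by $Ke^{-\sigma_1y}$ and integrate. Since $\sigma_1+\beta>0$, we obtain \eqref{K1}.

For $K=2$ and $y_0\le y\le2y_0$, the density is at least $ct^{-3/2}e^{-\beta^2t/2}$, and $S(t)\ge\frac12$. This gives \eqref{K2}.
\fproof

\begin{thebibliography}{99}
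\bibitem{AO} N. Agram and B. \O ksendal: Optimal stopping of conditional McKean-Vlasov jump diffusions. arXiv:2207.13994 (2022).
\bibitem{BHT} C. Bayer, J. H\"app\"ol\"a and R. Tempone: Implied stopping rules for American basket options from Markovian projection. arXiv:1705.00558 (2017).
\bibitem{BL} M. Beibel and H. R. Lerche: A new look at optimal stopping problems related to mathematical finance. Statistica Sinica 7 (1997).
\bibitem{BS} D. Belomestny and J. Schoenmakers: Optimal stopping of McKean-Vlasov diffusions via regression on particle systems. arXiv:1806.09483 (2018).
\bibitem{BBM} G. Ben Arous, L. Bogachev and S. Molchanov: Limit theorems for sums of random exponentials. Probab. Theory Related Fields 132 (2005).
\bibitem{BM} J.-P. Bouchaud and M. M\'ezard: Wealth condensation in a simple model of economy. Physica A 282 (2000).
\bibitem{C} L. A. Caffarelli: The obstacle problem revisited. J. Fourier Anal. Appl. 4 (1998).
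\bibitem{CJS} P. Cardaliaguet, J. Jackson and P. E. Souganidis: Mean field control with stopping. arXiv:2603.21204 (2026).
\bibitem{D} B. Derrida: Random-energy model: an exactly solvable model of disordered systems. Phys. Rev. B 24 (1981).
\bibitem{He} X. He: On the limit theory of mean field optimal stopping with non-Markov dynamics and common noise. arXiv:2310.00407 (2023).
\bibitem{HO} Y. Hu and B. \O ksendal: Optimal time to invest when the price processes are geometric Brownian motions. Finance Stoch. 2 (1998).
\bibitem{Me} M. Medo: Breakdown of the mean-field approximation in a wealth distribution model. arXiv:0809.4139 (2008).
\bibitem{MP} M. Motte and H. Pham: Quantitative propagation of chaos for mean field Markov decision process with common noise. arXiv:2207.12738 (2022).
\bibitem{NR} K. Nishide and L. C. G. Rogers: Optimal time to exchange two baskets. J. Appl. Probab. 48 (2011).
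\bibitem{OlS} T. E. Olsen and G. Stensland: On optimal timing of investment when cost components are additive and follow geometric diffusions. J. Econom. Dynam. Control 16 (1992).
\bibitem{PS} G. Peskir and A. N. Shiryaev: Optimal Stopping and Free-Boundary Problems. Birkh\"auser (2006).
\bibitem{Ro} A. Rozkosz: On perpetual American options in a multidimensional Black-Scholes model. arXiv:1901.00308 (2019).
\bibitem{S} A. N. Shiryaev: Optimal Stopping Rules. Springer (1978).
\bibitem{TTZ} M. Talbi, N. Touzi and J. Zhang: From finite population optimal stopping to mean field optimal stopping. Ann. Appl. Probab. 34 (2024).
\end{thebibliography}

\end{document}
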